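# Identification of Nonlinear Effects in Additive Models for Word Counts of Random Sequences

Claude

*Autonomous unpublished manuscript*

**Summary.** The theory for separating linear from nonlinear components of an additive model requires covariates that are far from collinear. Motif regression can violate this requirement. The counts of the words of length $k$ in a DNA sequence obey linear relations up to boundary terms, and no method can be guaranteed to find the active words from $o(4^k)$ sequences. We prove that this collinearity never reaches the nonlinear parts. Suppose that the letters are independent and identically distributed on an alphabet of at least four letters. Then the variance of any additive function of the counts is at least a constant times the total squared distance of its components from linear functions. The constant depends only on the smallest letter probability, and the inequality holds for all word lengths, sequence lengths and component functions. Two consequences follow when the letter frequencies are known, the response has exponential tails and the components satisfy a standard approximation condition. Nonlinear components can be identified without any sparsity, at the rate for a single covariate up to logarithmic factors. Sparse models can be predicted, in time polynomial in the sample size, sequence length and number of words, at the usual oracle rate up to logarithmic factors.

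**Key words:** Concurvity; Motif regression; Partially linear additive model; Structure identification; Word counts.

## 1. Introduction

An additive model is easier to interpret and to estimate when we know which of its components are zero, which are linear and which are nonlinear. Lian, Chen, and Yang (2012) and Zhang, Cheng, and Liu (2011) proposed penalties that make this classification automatically, and Li, Wang, and Nettleton (2019) treated many covariates. These analyses need a condition that keeps the components apart, including their linear parts. The same is true of the theory for sparse additive models (Meier, van de Geer, and Bühlmann, 2009; Huang, Horowitz, and Wei, 2010; Gregory, Mammen, and Wahl, 2021). The failure of such a condition is called concurvity (Buja, Hastie, and Tibshirani, 1989).

Lian et al. (2012) were motivated by the prediction of gene expression from DNA sequence (Beer and Tavazoie, 2004), and they wanted to know which motifs act linearly. In this problem the covariate distribution cannot be freely assumed, because all covariates are computed from one sequence. We study the basic version in which a motif is a word of length $k$ and its score is its number of occurrences. Bussemaker, Li, and Siggia (2001) fitted linear models to such counts, and Das, Banerjee, and Zhang (2004) fitted splines. We take the letters to be independent, which is the intended design of experiments with random promoters (de Boer et al., 2020).

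Word counts are severely collinear. An occurrence of a word $v$ of length $k-1$ has a letter on each side unless it lies at an end of the sequence. Writing $N_u$ for the count of $u$, we therefore have

$$
\sum_a N_{va}-\sum_a N_{av}=1\{\text{the sequence begins with }v\}-1\{\text{the sequence ends with }v\}. \tag{1}
$$

For long words, each count is thus a linear function of at most seven others on nearly every DNA sequence, apart from the four words made of a single letter. Periodic words also occur in clumps, and rare words have far from normal counts. It is not evident that the shape of any one component can be recovered.

Our main result is that curvature can always be recovered. The nonlinear parts satisfy, up to a constant, the same variance lower bound as they would under independent covariates. This holds for all $4^k$ words together, for rare and frequent words, and for arbitrary functions. To our knowledge no such inequality was available for covariates computed from sequences.

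The result also bears on a question that Lian et al. (2012) examined by simulation: whether one may first select variables and then decide which are linear. For word counts, consistent selection requires a sample size of order $4^k$. In Section 3.2 a nonlinear effect of fixed size is found with a sample size of order $k(\log k)^2$. The second task can therefore be exponentially easier than the first.

Section 2 gives the model, the estimators and the theorems. Section 3 contains two examples, and Section 4 discusses related work and limitations. The proofs are in the Appendix.

## 2. Methodology

### 2.1 Additive Model for Word Counts

Let $S=(S_1,\dots,S_L)$ be a sequence over an alphabet of $q$ letters, and let $1\le k\le L$. There are $p=q^k$ words of length $k$, and $N_u$ counts the occurrences of $u$, with overlaps allowed. We observe $n$ independent copies of $(S,Y)$, where

$$
E(Y\mid S)=F(S)=h(S)+\sum_u f_u(N_u),\qquad h(S)=\sum_{s=1}^{L-k+1}h_s(S_s,\dots,S_{s+k-1}). \tag{2}
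$$

The functions $f_u$ and $h_s$ are arbitrary. We call $h$ a *local* function. It may contain the intercept, position-dependent effects, and any weight matrix score of width at most $k$ that is summed along the sequence and enters linearly. Let $\mathcal F$ be the space of all functions of the form (2).

For a random variable, $\|\cdot\|$ is the $L_2$ norm. Let $\mathcal H_u$ consist of the functions of $N_u$ that are orthogonal to $1$ and $N_u$. The *nonlinear part* $g_u$ is the projection of $f_u(N_u)$ onto $\mathcal H_u$, so that

$$
\|g_u\|^2=\min_{\alpha,\beta}E\{f_u(N_u)-\alpha-\beta N_u\}^2 .
$$

A component is nonlinear if $g_u\ne0$. Linear functions of the counts are local, and hence

$$
F=h_0+\sum_u g_u,\qquad h_0\text{ local}. \tag{3}
$$

### 2.2 Estimation of the Nonlinear Parts

Theorem 1 will show that (3) is unique. For $e\in\mathcal H_u$, the map $F\mapsto E(eg_u)$ is then a linear functional on $\mathcal F$. Let $W_e\in\mathcal F$ be its representer, so that

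$$
E(YW_e)=E(eg_u)\qquad\text{for every }F\in\mathcal F. \tag{4}
$$

The sample mean of $YW_e$ is exactly unbiased, whatever the other components are.

For each $u$, choose a subspace $\mathcal V_u\subset\mathcal H_u$ of dimension at most $K$, for example splines in $N_u$ with their linear parts removed. Let $\Pi_u$ be the projection onto it and let $\{e_{uj}\}$ be an orthonormal basis. With $B$ as in (A2) below, put $\tilde Y_i=Y_i1\{|Y_i|\le4B\log n\}$. Let $Z_{iu}$ be the vector with entries $\tilde Y_iW_{e_{uj}}$, evaluated at the $i$th sequence.

Given an error level $\delta\in(0,1)$, set

$$
m=\lceil8\log(p/\delta)\rceil,\qquad \epsilon=m(\log n)^2/n .
$$

Divide the sample into $m$ blocks of size $\lfloor n/m\rfloor$. In each block average $Z_{iu}^TZ_{i'u}$ over $i\ne i'$, and let $T_u$ be the median of these averages. We declare $u$ nonlinear if

$$
T_u>C_1B^2K^{1/2}\epsilon . \tag{5}
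$$

### 2.3 Prediction and Computation

For prediction we replace the slopes by orthogonal coordinates. Group the starting positions into classes. The positions $k\le s\le L-k+1$ form one class, and each other position is a class by itself. For $2\le r\le k$, a class $\mathcal C$ and a word $v$ of length $r-2$, take the span of

$$
\sum_{s\in\mathcal C}\xi(S_s)\,1\{S_{s+1}\cdots S_{s+r-2}=v\}\,\xi'(S_{s+r-1}), \tag{6}
$$

where $\xi,\xi'$ are mean zero functions of one letter and $s\le L-r+1$. For $r=1$ use $\sum_{s\in\mathcal C}\xi(S_s)$. These spaces are mutually orthogonal. Their orthonormal bases, together with the constant, form a system $\{\psi_j\}$ of at most $3kp$ functions.

Each coefficient $E(\psi_jh_0)$ has a representer as in (4). Put $m'=\lceil8\log(4pL/\delta)\rceil$ and $\epsilon'=m'(\log n)^2/n$. Estimate each $E(e_{uj}g_u)$ and each $E(\psi_jh_0)$ by the median of $m'$ block means of $\tilde Y$ times its representer. Set an estimate to zero if its absolute value is at most $C_1B\sqrt{\epsilon'}$ in the first case, or $C_1kB\sqrt{\epsilon'}$ in the second. The resulting expansion is $\hat F$.

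The space $\mathcal F$ is spanned by the $O(pL)$ indicators of the events $\{N_u=x\}$ and $\{u\text{ starts at }s\}$. Their inner products can be computed by a recursion along the sequence that records the last $k$ letters and two counts. The representers then follow by linear algebra. Both procedures therefore use a number of arithmetic operations polynomial in $n$, $p$ and $L$.

### 2.4 Theoretical Results

We use the following assumptions.

**(A1)** The letters are independent and identically distributed, $q\ge4$, and each letter has probability at least $\kappa>0$.

**(A2)** The letter probabilities are known, and $E\exp(|Y|/B)\le2$ for a known $B$.

**(A3)** For some $d>0$, the chosen spaces satisfy $\|g_u-\Pi_ug_u\|\le BK^{-d}$ for all $u$.

All constants $c,C,C_1,C_2$ are positive and depend only on $\kappa$. Note that $q\le1/\kappa$.

**Theorem 1.** *Assume (A1). For all $1\le k\le L$, all functions $f_u$ and all local functions $h$,*

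$$
\operatorname{Var}\Big\{h+\sum_uf_u(N_u)\Big\}\ \ge\ c\sum_u\|g_u\|^2 . \tag{7}
$$

*In the other direction, $\|\sum_ug_u\|^2\le4k^2\sum_u\|g_u\|^2$.*

The next result places no restriction on the number of linear or nonlinear components.

**Theorem 2.** *Assume (A1) and (A2), with $n\ge3$ and $\epsilon\le1/2$. For suitable $C_1$ and $C_2$, with probability at least $1-\delta$, rule (5)*

*(a) declares no word with $g_u=0$ nonlinear;*

*(b) declares every word with $\|\Pi_ug_u\|^2\ge C_2B^2K^{1/2}\epsilon$ nonlinear.*

*If (A3) holds with $K=\lceil\epsilon^{-2/(4d+1)}\rceil$, then (b) covers every word with $\|g_u\|\ge CB\epsilon^{2d/(4d+1)}$.*

By contrast, zero components cannot be separated from linear ones at such sample sizes. This is an elementary consequence of (1).

**Theorem 3.** *Assume (A1) and $k\ge3$. There are two disjoint sets $U_1,U_2$ of $q$ words with the following property. Let $Y=\beta\sum_{u\in U}N_u+\eta$, with any $\beta\ne0$ and any fixed law for the independent error $\eta$. Every estimator of $U$ is wrong with probability at least $1/2-2qn/p$ under $U=U_1$ or under $U=U_2$.*

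The failure of selection does not prevent accurate prediction.

**Theorem 4.** *Assume (A1)–(A3), with $n\ge3$ and $\epsilon'\le1/2$. Suppose that $h$ is constant, $p_1$ components are nonlinear, $p_2$ are linear and the rest are zero. For suitable $C_1$, with probability at least $1-\delta$,*

$$
\|\hat F-F\|^2\le CB^2\big\{k^2p_1(K\epsilon'+K^{-2d})+k^5(1+p_1+p_2)\epsilon'\big\},
$$

*where the norm is taken over a new sequence.*

*Remark 1.* Recall that $k\le\log p$. Up to powers of $\log(npL)$, Theorem 2 gives $n^{-2d/(4d+1)}$, the classical testing rate for one covariate (Ingster, 1993). With $K\asymp(\epsilon')^{-1/(2d+1)}$, Theorem 4 gives $p_1n^{-2d/(2d+1)}+(1+p_2)/n$, the usual rate when the partially linear model is known. We do not prove matching lower bounds for the present design.

*Remark 2.* Inequality (7) can be applied to the difference between any additive fit and the truth. The total squared error of the fitted nonlinear parts is then at most a constant times the squared prediction error. This holds for every fitting method, including doubly penalized splines, and does not require known letter probabilities.

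*Remark 3.* By (1), the nonlinear parts in (7) cannot be replaced by the whole centered components. Some restriction on the alphabet is also needed. For $q=2$, $k=1$ and $L\ge2$, each of the two counts is a linear function of the other, and (7) fails.

## 3. Examples

### 3.1 A Double Mutation

The following example shows the mechanism behind Theorem 1. Let $u=\mathrm{ACG}$ and consider

$$
\cdots\mathrm{GG}\,\underline{\mathrm{ACG}}\cdots\underline{\mathrm{ACG}}\,\mathrm{TT}\cdots .
$$

Changing the first letter of the left copy to T affects GGA, GAC, ACG, GGT, GTC and TCG. Changing the last letter of the right copy to A affects ACG, CGT, GTT, ACA, CAT and ATT. Only $u$ is in both lists. The interaction between the two mutations is therefore

$$
f_u(N_u)-2f_u(N_u-1)+f_u(N_u-2),
$$

and every other term of (2) cancels. The proof shows that such pairs are plentiful for every word, that their contributions can be added over all words, and that they account for the whole nonlinear part.

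### 3.2 Motif Regression with a Saturating Effect

Take uniform DNA with $L-k+1=4^k$, so that each word is expected once. Let

$$
Y=\sum_{u\in U}N_u+\min(N_z,1)+\eta .
$$

Here $\eta$ is standard normal, $U$ is one of the sets in Theorem 3, and $z\notin U_1\cup U_2$ is an unknown word that cannot overlap itself.

Given the sequence up to the end of an occurrence, the expected number of later occurrences is at most $4/3$. Hence $E\binom{N_u}{j}\le(4/3)^{j-1}$ for $j\ge1$, and (A2) holds with an absolute constant $B$. As $k\to\infty$, $N_z$ converges to a Poisson variable with mean one (Reinert, Schbath, and Waterman, 2000). It follows that $\|g_z\|^2\to e^{-1}-2e^{-2}>0$.

Let $\mathcal V_u$ be spanned by the nonlinear part of $\min(N_u,1)$. For fixed $\delta$, Theorem 2 finds $z$, and no other word, with $n$ of order $k(\log k)^2$. The proof of Theorem 3 is unchanged by the common saturating term. Thus any method for finding all active words errs with probability at least $1/4$, for one of the two choices of $U$, when $n\le4^k/32$.

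## 4. Conclusion

For word counts of sequences with independent, identically distributed letters, concurvity is confined to the linear parts. Whether a word acts nonlinearly can be decided without sparsity and without first deciding which words are active.

The closest inequalities that we know are those of Stone (1985) and Guo and Zhang (2022). Stone's lemma assumes a joint density bounded above and below, and its constant decreases geometrically with the number of components. Guo and Zhang showed that, for Gaussian copulas, the additive eigenvalues are controlled by those of the underlying correlation matrix. Both results bound whole components, which (1) rules out here. Scheidegger, Guo, and Bühlmann (2023) studied additive motif regression under hidden confounding, a different source of dependence.

Several ingredients are borrowed. Linear relations among overlapping counts go back at least to Good (1953), and contrasts like (6) are familiar from tests for the order of a Markov chain. The double mutant cycle is a standard experimental device (Horovitz, 1996). Lemma 4 uses the failure function of Knuth, Morris, and Pratt (1977) and is related to the pattern martingales of Li (1980). Applying it twice imitates the martingale representation for Poisson processes (Last and Penrose, 2011). The estimators use the standard median of means (Lugosi and Mendelson, 2019).

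Our results do not cover nonlinear functions of general weight matrix scores, which are the covariates used by Lian et al. (2012). They also leave open Markov backgrounds, nonlinear components for several word lengths at once, counts pooled over both strands, and three-letter alphabets. We have not optimized the constants or assessed the procedures numerically.

## Appendix

Put $\theta=1-\kappa$, and let $\pi(v)$ be the probability of a word $v$. Each letter has probability between $\kappa$ and $\theta$. We extend $S$ in both directions by independent letters, which $F$ ignores. A *window* is a set of $k$ consecutive positions. Once a word $u$ is fixed, an *occurrence* is a window inside $[1,L]$ that spells $u$. We write $\Delta f(x)=f(x+1)-f(x)$.

A function of independent letters has the orthogonal decomposition $G=\sum_JG_J$, where $G_J$ depends only on the letters in $J$ and has mean zero in each of them (Efron and Stein, 1981). Let $G_{[s,t]}$ be the sum of the $G_J$ with $\min J=s$ and $\max J=t$. Then

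$$
\operatorname{Var}G=\sum_{s\le t}\|G_{[s,t]}\|^2. \tag{A.1}
$$

A *pattern of size $j$* is an event given by $j$ conditions on disjoint sets of positions. Each condition says that a letter has a given value or that two letters agree. Its probability is at most $\theta^j$, and equals $q^{-j}$ for uniform letters.

**Lemma 1.** *Suppose that a finite family has at most $Aj^2$ patterns of each size $j\ge1$, and that uniform letters avoid all of them with probability at least $c_0>0$. Under (A1), they are all avoided with probability at least $c(\kappa,A,c_0)>0$.*

*Proof.* Choose $m$ with $\sum_{j>m}Aj^2\theta^j\le c_0/2$. The patterns of size at most $m$ involve a set $\Gamma$ of at most $2Am^4$ positions. Make the letters in $\Gamma$ uniform and leave the others unchanged. Under this law, all patterns are avoided with probability at least $c_0/2$. The true law is at least $\kappa^{|\Gamma|}$ times this law. ∎

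We now define the double mutation. Fix $u$, and choose letters $a^-\ne u_1$ and $a^+\ne u_k$ with $\{u_1,a^-\}\ne\{u_k,a^+\}$. For $t-s\ge k$, let $O_{s,t}$ be the event that one occurrence starts at $s$ and another ends at $t$. On this event, the first mutation replaces $S_s$ by $a^-$ and the second replaces $S_t$ by $a^+$. Write $S',S'',S'''$ for the results of the first, the second and both, and put

$$
\square G=G(S)-G(S')-G(S'')+G(S''').
$$

The *left words* are those read, before or after mutation, in the windows starting at $s-i$, $0\le i<k$. The *right words* are those read in the windows ending at $t+j$, $0\le j<k$. A *coincidence of type $(i,j)$* is an equality between such a left word and such a right word, other than that between the two unmutated copies of $u$ at $i=j=0$.

Let $b=2k-2$ and $0\le\ell,\ell'<k$. The *buffers* are $[s-\ell-b,s)$ and $(t,t+\ell'+b]$. The letters beyond them are the *outer letters*. Let $\mathcal E$ be the event that there is no coincidence and that no occurrence meets a buffer. Given $O_{s,t}$, this is a condition only on the letters outside $[s,t]$, and we regard it as an event in those letters.

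**Lemma 2.** *(a) On $O_{s,t}\cap\mathcal E$ we have $\square F=\Delta^2f_u(N_u-2)$. (b) For all values of the outer letters, $P(\mathcal E\mid\text{outer letters})\ge c$.*

*Proof.* No window contains both $s$ and $t$. Hence $\square h=0$, and the changes in the counts caused by the two mutations add. In the absence of coincidences, each word other than $u$ is affected by at most one mutation, and each mutation lowers $N_u$ by exactly one. This proves (a).

For (b), first take uniform letters. There is no coincidence of type $(0,0)$, which settles $k=1$. Let $k\ge2$ and $r=i+j$.

If $1\le r<k$, a coincidence prescribes $r$ letters outside $[s,t]$. It also requires the prefix of length $k-r$ of the left copy to equal the suffix of the right copy. At most one of the four choices of mutated or unmutated copies can satisfy this. For $r\le k-2$, the first and last letters of the equality determine the two choices. For $r=k-1$, use $\{u_1,a^-\}\ne\{u_k,a^+\}$.

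There are $k(k-1)/2$ types with $r\ge k$, each giving four patterns of size $k$. Since $q\ge4$, the probability of a coincidence is at most

$$
\sum_{r=1}^{k-1}(r+1)4^{-r}+2k(k-1)4^{-k}\le\frac78 .
$$

Indeed, the sum is $3/4$ for $k=2$, is $7/8$ for $k=3$, and is at most $7/9+24/256$ for $k\ge4$.

Coincidences depend only on the $k-1$ letters on either side of $[s,t]$. Fix these so that there is none. An occurrence meeting the right buffer must then meet its remaining $k-1+\ell'$ positions. Two windows share exactly $j$ of these positions for each $1\le j<k$, and $\ell'$ windows share $k$. Such an occurrence therefore has probability at most

$$
2\sum_{j\ge1}4^{-j}+(k-1)4^{-k}<3/4 .
$$

The left buffer is treated in the same way and is conditionally independent. Thus $\mathcal E$ has probability at least $1/128$.

With the outer letters fixed, the complement of $\mathcal E$ is a union of patterns, with $O(j^2)$ of each size $j$. Lemma 1 completes the proof. ∎

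Let $M_t^+$ have the law of the number of occurrences ending after $t$, given that one ends at $t$. Let $M_s^-$ have the law of the number starting before $s$, given that one starts at $s$. Construct them from independent sequences, and define

$$
H(s,t,x)=E\,\Delta^2f_u(x+M_s^-+M_t^+),
$$

with $H=0$ if $s<1$ or $t>L$. Let $w(s,t,x)$ be the probability that $O_{s,t}$ holds and $[s,t]$ contains exactly $x+2$ occurrences. Put

$$
A_u(\ell,\ell')=\sum_{t-s\ge k}\ \sum_{x\ge0}w(s,t,x)\,H(s-\ell,t+\ell',x)^2 .
$$

**Lemma 3.** *For all $0\le\ell,\ell'<k$, $\ \sum_uA_u(\ell,\ell')\le C\operatorname{Var}F$.*

*Proof.* Say that there is a *gap* after $t$ if no occurrence meets $(t,t+b]$. Equivalently, none ends in $(t,t+3k-3]$. Define a gap before $s$ symmetrically. Let $H_0(s,t,x)$ be the expectation defining $H$, restricted to the event that both gaps are present. We first prove the bound with $H_0$ in place of $H$.

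*Step 1: an exact representation.* Let $\chi_t^+$ be the probability of a gap after $t$, given an occurrence ending at $t$ and given the letters after $t+b$. Define $\chi_s^-$ symmetrically. For $s-\ell\ge1$ and $t+\ell'\le L$, put

$$
\omega=\chi^-_{s-\ell}\,\chi^+_{t+\ell'}\,\frac{1_{\mathcal E}}{P(\mathcal E\mid\text{outer letters})}.
$$

This is a function of the letters outside $[s,t]$, and it is bounded by Lemma 2(b).

Let $N^{\rm out}$ count the occurrences lying entirely among the outer letters. Let $z$ be a value of $S_s\cdots S_t$ that satisfies $O_{s,t}$ and has $x+2$ occurrences. On $\mathcal E$ we then have $N_u=x+2+N^{\rm out}$. Lemma 2(a) gives

$$
E(\omega\,\square F\mid z)=E\{\chi^-_{s-\ell}\chi^+_{t+\ell'}\Delta^2f_u(x+N^{\rm out})\}=H_0(s-\ell,t+\ell',x). \tag{A.2}
$$

*Step 2: $\omega$ depends mainly on nearby letters.* For $0\le m<k$, let $\mathcal E_m\supset\mathcal E$ be the event that there is no coincidence with $i+j\le m$. It depends on the $m$ letters on either side of $[s,t]$. On $\mathcal E_m\setminus\mathcal E$ there is either a coincidence with $i+j>m$, or an occurrence that meets a buffer and misses $[s,t]$. Hence

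$$
P(\mathcal E_m\setminus\mathcal E)\le\sum_{r>m}(r+1)\theta^r+(4k^2+6k)\theta^k\le C\theta^{m/2}.
$$

It follows that $1_{\mathcal E}$ is within $C\theta^{m/4}$ of $1_{\mathcal E_m}$ in $L_2$. Since $\mathcal E_m$ is independent of the outer letters, the denominator of $\omega$ is within the same distance of the constant $P(\mathcal E_m)\ge c$.

A gap after an occurrence differs from the absence of a later overlapping occurrence by an event of probability at most $2k\theta^k$. The latter condition involves only the next $k-1\le b$ letters. Each factor $\chi$ is therefore within $C\theta^{k/4}$ of a constant.

Thus $\omega$ is within $C\theta^{m/4}$ of a function of the $m$ nearest letters on either side. It depends only on the $4k$ nearest, so the bound $C\theta^{m/16}$ holds for all $m\ge0$.

Decompose $\omega=\sum_{i,j\ge0}\omega_{ij}$, where $\omega_{ij}$ collects the components $\omega_J$ for which $J\cup\{s,t\}$ has minimum $s-i$ and maximum $t+j$. The preceding bound gives

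$$
\|\omega_{ij}\|\le c_{ij}:=C\theta^{\max(i,j)/16},\qquad\sum_{i,j}c_{ij}\le C,
$$

uniformly in $u,s,t,\ell,\ell'$.

*Step 3: summation over words.* We have $\square F_J=0$ unless $s,t\in J$. For fixed $z$, the function $\square F_J$ depends on the letters in $J\setminus[s,t]$ and has mean zero in each. Hence only $F_{[s-i,t+j]}$ contributes to $E(\omega_{ij}\square F\mid z)$. By (A.2),

$$
|H_0(s-\ell,t+\ell',x)|\le\sum_{i,j}c_{ij}\,E\{(\square F_{[s-i,t+j]})^2\mid z\}^{1/2}.
$$

For fixed $s,t$, the events $O_{s,t}$ belonging to different words are disjoint. A map that changes only the letters at $s$ and $t$ is at most $q^2$-to-one, and changes probabilities by a factor of at most $\kappa^{-2}$. Therefore $\sum_uE\{1_{O_{s,t}}(\square G)^2\}\le C\|G\|^2$ for every $G$. Minkowski's inequality and (A.1) yield

$$
\Big\{\sum_{u,s,t,x}w(s,t,x)H_0(s-\ell,t+\ell',x)^2\Big\}^{1/2}\le C\sum_{i,j}c_{ij}\Big\{\sum_{s,t}\|F_{[s-i,t+j]}\|^2\Big\}^{1/2}\le C(\operatorname{Var}F)^{1/2}. \tag{A.3}
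$$

*Step 4: removal of the gaps.* In an infinite sequence, the distances between successive copies of $u$ are independent with a common law. Let $\tau$ have this law. Lemma 2(b), applied in a long sequence, gives $P(\tau\le3k-3)\le1-c$. Also $P(\tau=y)\le\theta^{\min(y,k)}\le\theta^{y/3}$ for $y\le3k-3$. Hence there is $\zeta>1$, depending only on $\kappa$, such that

$$
E(\zeta^\tau;\ \tau\le3k-3)\le1 .
$$

Let $\rho^+(j,y)$ be the probability that the next $j$ distances are all at most $3k-3$ and add to $y$, with $\rho^+(0,0)=1$. Define $\rho^-$ in the other direction. Then $\rho^\pm(j,y)\le\zeta^{-y}$, and it vanishes for $j>y$. Thus

$$
\sum_{j,y}\rho^\pm(j,y)^{1/2}\le C. \tag{A.4}
$$

Decomposing at the first gap on each side gives

$$
H(s,t,x)=\sum_{j,y,j',y'}\rho^-(j,y)\rho^+(j',y')\,H_0(s-y,t+y',x+j+j').
$$

Whenever $s-y\ge1$ and $t+y'\le L$, we also have

$$
w(s,t,x)\rho^-(j,y)\rho^+(j',y')\le w(s-y,t+y',x+j+j').
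$$

Use the identity at $(s-\ell,t+\ell',x)$, multiply by $w(s,t,x)^{1/2}$ and apply Minkowski's inequality. By (A.4), $A_u(\ell,\ell')$ is at most $C$ times the same sum with $H_0$. Now use (A.3). ∎

It remains to bound $\|g_u\|$ by these averaged second differences. Let $J_t$ indicate that an occurrence ends at $t$, and let $x_t$ count those ending before $t$.

**Lemma 4.** *Let $R=\varphi(N_u)-\sum_t\beta_tJ_t$ for a function $\varphi$ and numbers $\beta_t$. Put $D_t(x)=E\Delta\varphi(x+M_t^+)-\beta_t$, with $D_t=0$ for $t>L$. Then*

$$
\operatorname{Var}R\le C\sum_{\ell=0}^{k-1}\theta^\ell\sum_tE\{J_tD_{t+\ell}(x_t)^2\}.
$$

*The same holds conditionally on the sequence beginning with $u$, if that occurrence is omitted from all counts and sums.*

*Proof.* Let $i_t\in\{0,\dots,k\}$ be the length of the longest suffix of $S_1\cdots S_t$ that is a prefix of $u$. Define $\Phi_t(x,i)$ as the expectation of

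$$
\varphi\Big(x+\sum_{t'\ge t}J_{t'}\Big)-\sum_{t'\ge t}\beta_{t'}J_{t'}
$$

when the text up to $t$ is just $u_1\cdots u_i$, ending at $t$, and the later letters are random. Then

$$
E(R\mid S_1,\dots,S_t)=\Phi_t(x_t,i_t)-\sum_{t'<t}\beta_{t'}J_{t'} .
$$

Since $x_t$ is known at time $t-1$, the $t$th martingale difference has norm at most $\|\Phi_t(x_t,i_t)-\Phi_t(x_t,0)\|$.

For $i\ge1$, let $i^*$ be the length of the longest proper suffix of $u_1\cdots u_i$ that is a prefix of $u$. Follow the texts $u_1\cdots u_i$ and $u_1\cdots u_{i^*}$ by the same letters. They have the same occurrences, except possibly the one that completes $u_1\cdots u_i$ at time $t+k-i$. This occurrence has probability $\pi_i=\pi(u_{i+1}\cdots u_k)$, where $\pi_k=1$. When it is present, it is the first. Hence

$$
\Phi_t(x,i)-\Phi_t(x,i^*)=\pi_iD_{t+k-i}(x),
$$

both sides being zero if $t+k-i>L$. Iterating, and using $\pi_{i-\ell}\le\theta^\ell\pi_i$, we obtain

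$$
|\Phi_t(x,i)-\Phi_t(x,0)|^2\le\kappa^{-1}\pi_i^2\sum_{\ell<k}\theta^\ell D_{t+k-i+\ell}(x)^2 .
$$

Given the past and $i_t=i$, the match is completed with probability $\pi_i$. In that case $x_{t+k-i}=x_t$, because $i$ was the longest match. Therefore

$$
\sum_t\pi_i\,E\big[1\{i_t=i\}D_{t+k-i+\ell}(x_t)^2\big]\le\sum_tE\{J_tD_{t+\ell}(x_t)^2\}.
$$

Summing over $i$ proves the claim, since $\sum_i\pi_i\le1/\kappa$. For the conditional version, start the martingale at $t=k$. ∎

**Proof of Theorem 1.** Fix $u$, and write $f=f_u$ and $\mu=\pi(u)$. Define

$$
\varphi_t(x)=E\Delta f(x+M_t^+),\qquad\beta(s,t)=E\varphi_t(M_s^-),\qquad\beta_t=\beta(t-k+1,t),
$$

and let $R_u=f(N_u)-\sum_t\beta_tJ_t$. We first show that

$$
\sum_u\operatorname{Var}R_u\le C\operatorname{Var}F. \tag{A.5}
$$

Given $J_t=1$, the count $x_t$ has the law of $M^-_{t-k+1}$. Lemma 4 gives

$$
\operatorname{Var}R_u\le C\sum_{\ell'<k}\theta^{\ell'}\sum_{t=k}^{L-\ell'}\mu\Big[\operatorname{Var}\varphi_{t+\ell'}(M^-_{t-k+1})+\{\beta(t-k+1,t+\ell')-\beta_{t+\ell'}\}^2\Big]. \tag{A.6}
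$$

For the variance term, read $S_1\cdots S_t$ backwards from the occurrence ending at $t$. Apply the conditional form of Lemma 4 with $\varphi=\varphi_{t+\ell'}$ and zero coefficients. The function $D$ at position $s$ is then $H(s,t+\ell',\cdot)$. Thus

$$
\sum_t\mu\operatorname{Var}\varphi_{t+\ell'}(M^-_{t-k+1})\le C\sum_{\ell<k}\theta^\ell A_u(\ell,\ell').
$$

For the other term, note that $M^-_{s-1}$ has the law of $M^-_s$ with any occurrence at position $1$ omitted. Hence, for $s\ge2$,

$$
\beta(s,t')-\beta(s-1,t')=\mu^{-1}\sum_xw(1,s+k-1,x)H(1,t',x).
$$

The weights add to at most $\mu$. By the Cauchy–Schwarz inequality, $\mu$ times the square of this difference is at most $\sum_xw(1,s+k-1,x)H(1,t',x)^2$.

Up to sign, the difference in (A.6) is the sum of these differences for $t'=t+\ell'$ and $s+k-1=t+1,\dots,t+\ell'$. Consequently

$$
\sum_t\mu\{\beta(t-k+1,t+\ell')-\beta_{t+\ell'}\}^2\le\ell'\sum_{j=1}^{\ell'}A_u(0,\ell'-j).
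$$

Summing over $u$ and applying Lemma 3 proves (A.5).

Next we show that the $\beta_t$ are nearly constant. For $1\le y\le L-k$, write $S=PQ$, where $Q$ consists of the last $y$ letters. The sequence $QP$ has the same law as $S$. Consider the event that $Q$ does not begin with a nonempty proper suffix of $u$ and does not end with a nonempty proper prefix of $u$. For uniform letters its probability is at least $1-2/(q-1)\ge1/3$. By Lemma 1 it is at least $c$ under (A1).

On this event no occurrence crosses the junction in $PQ$ or in $QP$. The two sequences then have the same count, and

$$
R_u(QP)-R_u(PQ)=\sum_{t=k}^{L-y}(\beta_t-\beta_{t+y})J_t+(\text{a function of }Q),
$$

where the sum depends only on $P$. Conditioning on $Q$ shows that the variance of this sum is at most $C\operatorname{Var}R_u$.

For any numbers $\gamma_t$,

$$
\kappa^2\mu\sum_t\gamma_t^2\le\operatorname{Var}\sum_t\gamma_tJ_t\le C\mu\sum_t\gamma_t^2. \tag{A.7}
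$$

For the lower bound, only $J_t$ contributes to the component $[t-k+1,t]$, and its component has squared norm at least $\kappa^2\mu$. The upper bound follows from $|\operatorname{Cov}(J_t,J_{t'})|\le\mu\theta^{|t-t'|}$.

Thus $\mu\sum_t(\beta_t-\beta_{t+y})^2\le C\operatorname{Var}R_u$ for every $y$. If $\bar\beta$ is the average of the $\beta_t$, then

$$
\mu\sum_t(\beta_t-\bar\beta)^2=\frac{\mu}{L-k+1}\sum_{y}\sum_t(\beta_t-\beta_{t+y})^2\le C\operatorname{Var}R_u .
$$

By (A.7), $\|g_u\|^2\le\operatorname{Var}\{f(N_u)-\bar\beta N_u\}\le C\operatorname{Var}R_u$. Together with (A.5), this proves (7).

For the upper bound, let $S^{(t)}$ be $S$ with its $t$th letter resampled. Let $G_{ut}$ be the conditional expectation of $g_u(S)-g_u(S^{(t)})$ given $S_1,\dots,S_{t+k-1}$ and the new letter. These letters determine the at most $2k$ words whose counts can change, and $G_{ut}=0$ for all other words.

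The $t$th martingale difference of $\sum_ug_u$ is $E(\sum_uG_{ut}\mid S_1,\dots,S_t)$. Its squared norm is at most

$$
2k\sum_u\|G_{ut}\|^2=4k\sum_u\ \sum_{J\ni t,\ \max J<t+k}\|(g_u)_J\|^2 .
$$

Each $J$ appears for at most $k$ values of $t$. Summing over $t$ finishes the proof. ∎

**Proof of Theorem 2.** By (7), $\|W_e\|\le C\|e\|$ for $e\in\mathcal H_u$. Since $W_e$ is linear in $e$, the second moment matrix of $Z_{iu}$ has operator norm at most $\sigma^2=CB^2(\log n)^2$.

Assumption (A2) gives $EY^4\le48B^4$ and $P(Y\ne\tilde Y)\le2n^{-4}$. Hence $\|Y-\tilde Y\|\le4B/n$. Let $z_u$ be the Euclidean norm of $EZ_{iu}$. By (4),

$$
\big|z_u-\|\Pi_ug_u\|\big|\le CB/n. \tag{A.8}
$$

Let $n_0=\lfloor n/m\rfloor$, which is at least $2$ and at least $n/(2m)$. A block average has mean $z_u^2$ and variance at most $4\sigma^2z_u^2/n_0+4\sigma^4K/n_0^2$. By Chebyshev's inequality, with probability at least $3/4$ it differs from $z_u^2$ by at most

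$$
z_u^2/2+12\sigma^2K^{1/2}/n_0 .
$$

By Hoeffding's inequality, the median violates this bound with probability at most $e^{-m/8}\le\delta/p$. Thus, with probability at least $1-\delta$,

$$
|T_u-z_u^2|\le z_u^2/2+CB^2K^{1/2}\epsilon\qquad\text{for all }u .
$$

Together with (A.8), this gives (a) for large $C_1$, and then (b) for large $C_2$. The last claim follows from $\|\Pi_ug_u\|\ge\|g_u\|-BK^{-d}$. ∎

**Proof of Theorem 3.** There are $q^{k-1}-q$ nonconstant words of length $k-1$, so one of them, $v$, has $\pi(v)\le2q/p$. Let $U_1$ consist of the words $va$ and $U_2$ of the words $av$. These sets are disjoint, because $va=a'v$ forces $v$ to be constant.

Use the same sequences and errors in both models. By (1), the two samples are identical unless some sequence begins or ends with $v$. This has probability at most $2n\pi(v)\le4qn/p$. The two error probabilities therefore add to at least $1-4qn/p$. ∎

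**Proof of Theorem 4.** The summand at $s$ in (6) equals its own component $[s,s+r-1]$. Summands with different $(s,r)$ are therefore orthogonal. Summands with the same $(s,r)$ and different $v$ have disjoint supports. This proves the orthogonality stated in Section 2.3.

Decompose the indicator of $u$ at each position into its interval components. For each subword $u_i\cdots u_{i+r-1}$, the corresponding components add to a sum of the form (6) over $i\le s\le L-k+i$. This range is a union of at most $2k$ classes. There are at most $k^2$ subwords, and each space has dimension at most $q^2$. Hence $N_u$ is a combination of at most $Ck^3$ of the $\psi_j$. It follows that $h_0$ is a combination of at most $Ck^3(1+p_1+p_2)$ of them.

The two inequalities of Theorem 1 give $\|h_0\|\le\|F\|+\|\sum_ug_u\|\le Ck\|F\|$ on $\mathcal F$. The representer of $E(\psi_jh_0)$ thus has norm at most $Ck$, while that of $E(e_{uj}g_u)$ has norm at most $C$.

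There are at most $4pL$ coefficients. Apply the truncation bound and the inequalities of Chebyshev and Hoeffding as above. For large $C_1$, with probability at least $1-\delta$, every estimate is within its threshold of the true coefficient. On this event, zero coefficients are estimated as zero, and the others have error at most twice the threshold. By (A3),

$$
\|\hat h_0-h_0\|^2\le CB^2k^5(1+p_1+p_2)\epsilon',\qquad\sum_u\|\hat g_u-g_u\|^2\le CB^2p_1(K\epsilon'+K^{-2d}).
$$

Applying the upper bound of Theorem 1 to $\hat g_u-g_u$ completes the proof. ∎
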